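# The Cost of Estimated Ranks in Extremile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear extremile regression weights each response by a power of its estimated conditional rank. Its known asymptotic variance is the one that the true ranks would give, and it differs from the variance of an unconditional sample extremile. We show that the first variance is strictly the smaller, at every noncentral level and for every nondegenerate distribution for which it is finite. The ratio of the second to the first ranges over exactly $(1,(2r-1)^2)$, where $r$ is the number of draws whose expected maximum or minimum is the extremile. For upper extremiles of continuous log-concave distribution functions, the ratio is below 2 and decreases with skewness. Under standard smoothness and moment conditions, we then find the limit law of the regression estimator, in any dimension and at any fixed noncentral level, when the ranks come from a kernel estimator. If the two bandwidths have the same order, confidence intervals based on the known variance undercover asymptotically for every distribution meeting these conditions. We give the corrected variance. We also show that, at the optimal bandwidth order, no estimator can imitate the true ranks locally uniformly.

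*Keywords:* Convex transform order; Coverage; Hardy's inequality; L-statistics; Log-concavity; Regression extremiles.

## 1 Introduction

Extremile regression describes the effect of covariates $X\in\mathbb R^d$ on the tails of a response $Y$ through expected maxima and minima. Fix a point $x$, let $F=F(\cdot|x)$ be the conditional distribution function, and let $q$ be its quantile function. For $\tau\in(1/2,1)$, put $r=\log(1/2)/\log\tau>1$ and $J(u)=ru^{r-1}$. The regression extremile of order $\tau$ is

$$\xi=\int_0^1J(u)\,q(u)\,du .$$

For integer $r$, this is the mean of the largest of $r$ independent draws from $F$. Orders below $1/2$ are obtained by replacing $(Y,\tau)$ with $(-Y,1-\tau)$, so we state our results for $\tau>1/2$.

Given an independent sample $(X_i,Y_i)_{i\le n}$, Daouia, Gijbels and Stupfler [7] estimate $\xi$ by the intercept $\check\xi$ of the weighted least squares fit

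$$\min_{\alpha,\beta}\ \sum_{i=1}^nJ\big(\widehat F(Y_i)\big)\,\{Y_i-\alpha-\beta^T(X_i-x)\}^2\,L\Big(\frac{X_i-x}{h}\Big). \tag{1}$$

Here $L$ is a kernel, $h$ is a bandwidth and $\widehat F$ is a pilot estimator of $F$. For $d=1$, they show that $\sqrt{nh}\,(\check\xi-\xi)$ has asymptotic variance $\|L\|_2^2V/f_X(x)$, where $f_X$ is the density of $X$ and

$$V=\int_0^1J(u)^2\{q(u)-\xi\}^2du. \tag{2}$$

The unconditional sample extremile of [6] has instead the classical variance of an L-statistic,

$$\sigma^2=\int_0^1\!\!\int_0^1(u\wedge v-uv)\,J(u)J(v)\,dq(u)\,dq(v). \tag{3}$$

The authors of [7] single out this discrepancy as unexpected, and they base their confidence intervals on (2).

The variance (2) is what an exact pilot would give. It arises in [7] because the pilot is required to be negligible: their Corollary 1 combines a pilot converging at the rate $n^{2/5}$ with $nh^5\to0$. Their bandwidth rule, however, returns a constant multiple of the mean regression bandwidth. This has order $n^{-1/5}$, as does the bandwidth of such a pilot. It is therefore natural to ask which of $V$ and $\sigma^2$ is larger, by how much, and which one governs $\check\xi$ when the bandwidths are comparable.

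A first estimation step commonly changes the variance of a second (Newey [13]), but the direction of the change depends on the problem. For the expected shortfall, estimating the threshold adds a nonnegative term (Manistre and Hancock [12]). For the empirical copula, estimating the ranks lowers the variance under a positive dependence condition (Genest and Segers [10]). In rank-rank regression, ignoring the estimation of ranks can err in either direction (Chetverikov and Wilhelm [5]). For extremiles, Battagliola and Bladt [2] extend (1) to functional covariates, and Jiang and Yu [11] avoid the pilot to obtain root-$n$ rates in a linear model. We know of no earlier comparison of (2) and (3).

Our contributions are:

(i) an exact identity for $\sigma^2-V$, which shows that $V<\sigma^2$ and determines the range of $\sigma^2/V$;

(ii) a comparison theorem in the convex transform order, which gives sharp bounds under shape constraints;

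(iii) the limit law of $\check\xi$ with a kernel pilot, for any finite limiting ratio of the bandwidths, with its consequences for coverage;

(iv) the limit of $\sigma^2/V$ as $\tau\to1$.

For kernel pilots, (iii) also covers multiple covariates and the levels $\tau\in(1/2,1/\sqrt2)$, which lie outside Corollary 1 of [7].

Section 2 compares the two variances. Section 3 treats estimation and inference, Section 4 considers extreme levels, and Section 5 concludes. The proofs are in the supplement that follows the references.

## 2 The two variances of a regression extremile

Write $m=2r-1$. Call $F$ *admissible* if it is nondegenerate and $\int_0^1J^2q^2\,du<\infty$. A finite second moment is enough for the latter condition. The *inflation factor*

$$\Lambda(F)=\sigma^2/V$$

does not depend on location or scale.

### 2.1 An exact identity

Define the *running extremile*

$$\mu(u)=u^{-r}\int_0^uJ(v)q(v)\,dv=\int_0^1J(w)\,q(uw)\,dw,\qquad0<u\le1 .$$

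It is the extremile of the lowest fraction $u$ of the distribution, and $\mu(1)=\xi$.

**Theorem 1** *For every admissible $F$,*

$$\sigma^2=\int_0^1J(u)^2\{q(u)-\mu(u)\}^2du=V+\Big(1-\frac1r\Big)\int_0^1J(u)^2\{\xi-\mu(u)\}^2du. \tag{4}$$

*Consequently*

$$1<\Lambda(F)<(2r-1)^2 .$$

*Every value in this interval is attained by a distribution with a density and bounded support.*

Thus $\sigma^2$ has the same least squares form as $V$. The only change is that each residual is measured from the extremile of the smaller responses, rather than from $\xi$. For $r=1$, the first equality reduces to the known representation of a variance by mean residual lives; see Efron and Johnstone [9]. Our proof uses the Hardy operator identities behind that representation (Brown, Halmos and Shields [3]).

The sign in (4) depends on the weight. The identity and its proof remain valid for $1/2<r<1$. Applied to $-Y$, this case is the proportional hazards premium of Wang [17], for which estimated ranks always *lower* the variance.

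### 2.2 The role of skewness

Following van Zwet [16], say that $F$ is *more right-skewed* than $F_\star$ if $q=\psi\circ q_\star$ for a nondecreasing convex function $\psi$. Our reference distributions have the quantile functions

$$p_s(u)=(u^s-1)/s,\qquad p_0(u)=\log u .$$

They are admissible for $s>-m/2$, and their inflation factor is

$$\Lambda_s=\frac{2m(m+s)}{m^2+2ms+1}. \tag{5}$$

This decreases from $m^2$ to $1$ as $s$ runs from $-m/2$ to infinity.

**Theorem 2** *Let $F$ and $F_\star$ be admissible, with $F$ more right-skewed than $F_\star$. Assume either that $F_\star$ is continuous and log-concave, or that $q_\star=p_s$ for some $s>-m/2$. Then*

$$\Lambda(F)\le\Lambda(F_\star),$$

*with equality only if the two distributions agree up to location and scale.*

For $a>0$, write $H_a=\sum_{k\ge1}\{k^{-1}-(k+a)^{-1}\}$ and $H_a^{(2)}=\sum_{k\ge1}\{k^{-2}-(k+a)^{-2}\}$.

**Corollary 1** *Let $F$ be admissible.*

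*(i) If $F$ is continuous and log-concave, then*

$$\Lambda(F)\le\frac{2m^2}{m^2+1}<2,$$

*with equality in the first bound exactly when $-Y$ is a shifted exponential variable.*

*(ii) If $F$ has a density that is nonincreasing on an interval and zero elsewhere, then $\Lambda(F)\le2-1/r$, with equality exactly for uniform distributions.*

*(iii) If $F$ has a log-concave density, then*

$$\frac{2m\,(H_{2r}-H_r)}{r\,\{H_m^{(2)}+(H_m-H_r)^2\}}\ \le\ \Lambda(F)\ \le\ \frac{2m^2}{m^2+1}.$$

*The lower bound is attained exactly when $Y$ is a shifted exponential variable.*

Part (i) concerns the distribution function, not the density. It covers the gamma, Weibull, lognormal and Pareto families whenever they are admissible (see Bagnoli and Bergstrom [1]). For all of these, a bound that grows like $4r^2$ is replaced by the constant 2, at every level. Part (iii) is unchanged by reflection, so it also applies to lower extremiles.

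## 3 Estimation and inference

### 3.1 Least squares smoothing with estimated ranks

Let $\widehat F(y)=\sum_iW_i\mathbb 1(Y_i\le y)$, where the $W_i$ are the Nadaraya–Watson or local linear weights at $x$, with kernel $K$ and bandwidth $b$. Under the conditions below, these weights are nonnegative with probability tending to one. Both bandwidths are deterministic, and we put $N=nh^d$.

(C1) The pair $(X,Y)$ has a density $f(x',y)$ that is twice continuously differentiable in $x'$ near $x$. In that neighbourhood, $f$ and these derivatives are bounded by a function $\bar f(y)$ with $\int(1+|y|^{2+\delta})\bar f(y)\,dy<\infty$ for some $\delta>0$.

(C2) $f_X(x)>0$.

(C3) The kernels $K$ and $L$ are even, bounded, compactly supported densities on $\mathbb R^d$.

(C4) $b\to0$, $N\to\infty$, $Nb^4=O(1)$ and $h/b\to\eta\in[0,\infty)$.

Conditions (C1)–(C3) are local, multivariate versions of those in [7]. Allowing a nonzero limit for the ratio of two bandwidths is a device used by Calonico, Cattaneo and Titiunik [4] for bias correction. Set $K_\eta(z)=\eta^dK(\eta z)$ and

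$$\omega=\frac{\langle L,K_\eta\rangle+(r-1)\|K_\eta\|_2^2}{r\,\|L\|_2^2}.$$

**Theorem 3** *Assume (C1)–(C4), and fix $\tau\in(1/2,1)$. There are constants $c_1$ and $c_2$ such that*

$$\sqrt N\,\big(\check\xi-\xi-c_1h^2-c_2b^2\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \frac{\|L\|_2^2}{f_X(x)}\,\{V+\omega\,(\sigma^2-V)\}\Big).$$

The weight $\omega$ does not depend on the distribution, and it vanishes only when $\eta=0$, which is the regime of [7]. If both steps use the same kernel and bandwidth, then $\omega=1$ and the variance (3) reappears. If both use the same uniform kernel on a ball and $\eta\le1$, then $\omega=\eta^d$.

### 3.2 Coverage of confidence intervals

Let $\widehat F$ jump to the values $u_1<\dots<u_k=1$ at the points $y_1<\dots<y_k$, and set $u_0=0$. Evaluating $\xi$, $V$ and $\sigma^2$ at $\widehat F$ gives

$$\widehat\xi=\sum_{i=1}^k(u_i^r-u_{i-1}^r)\,y_i,\qquad\widehat V=\frac{r^2}m\sum_{i=1}^k(u_i^m-u_{i-1}^m)(y_i-\widehat\xi)^2,$$

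$$\widehat\sigma^2=r^2\sum_{i=1}^{k-1}\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)\Big\{\sum_{j\le i}u_j^r\,(y_{j+1}-y_j)\Big\}^2 .$$

Let $\Phi$ be the standard normal distribution function. For $z>0$ and a variance estimate $\widehat v$, consider the interval $I(\widehat v)=\check\xi\pm z(\widehat v/N)^{1/2}$, whose nominal level is $2\Phi(z)-1$.

**Corollary 2** *Assume the conditions of Theorem 3.*

*(i) If $\widehat v\to\|L\|_2^2V/f_X(x)$ in probability, then*

$$\limsup_{n\to\infty}\mathbb P\{\xi\in I(\widehat v)\}\le2\Phi\Big(\frac z{\sqrt{1+\omega\{\Lambda(F)-1\}}}\Big)-1 .$$

*The bound is strictly below the nominal level whenever $\eta>0$. If $Nb^4\to0$, the coverage converges to this bound.*

*(ii) If $Nb^4\to0$ and $\widehat f_X(x)$ is consistent, then the choice*

$$\widehat v=\|L\|_2^2\,\{\widehat V+\omega(\widehat\sigma^2-\widehat V)\}/\widehat f_X(x)$$

*gives asymptotically exact coverage.*

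*(iii) If $\eta=0$ and $Nb^4\to0$, then $\widehat\xi-\xi=o_{\mathbb P}(N^{-1/2})$.*

Parts (i) and (iii) form a dichotomy for undersmoothed kernel pilots. Either the intervals based on $V$ undercover, or $\check\xi$ converges more slowly than the extremile of its own pilot.

Table 1 shows the size of the effect when $\omega=1$. By Corollary 1(i), widening the intervals by the factor $\sqrt2$ is then sufficient for every log-concave $F$, provided that $Nb^4\to0$.

| $r$ ($\tau$) | $\Lambda$, all laws | Coverage (%) | $\Lambda$, log-concave densities | Coverage (%) |
|---|---|---|---|---|
| 2 (0.707) | 1 to 9 | 48.6 to 95 | 1.189 to 1.800 | 85.6 to 92.8 |
| 10 (0.933) | 1 to 361 | 8.2 to 95 | 1.286 to 1.994 | 83.5 to 91.6 |
| $r\to\infty$ | 1 to $\infty$ | 0 to 95 | 1.305 to 2 | 83.4 to 91.4 |

Table 1: *Exact ranges, rounded, of the inflation factor and of the limiting coverage of nominal 95% intervals based on $V$, when $K=L$, $b=h$ and $Nh^4\to0$. The last row gives the limits of these ranges.*

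One might hope that a better pilot would restore the variance $V$ at the optimal bandwidth order. The next result rules this out locally uniformly. Under a given law, call the *oracle* the estimator (1) computed with the true conditional distribution function at $x$.

**Proposition 1** *Let $P$ satisfy (C1) and (C2), let $L$ satisfy (C3), and suppose that $nh^{d+4}\to c\in(0,\infty)$. There are laws $P_n$, converging to $P$ in total variation and satisfying (C1) and (C2) with a common envelope, such that no estimator differs from the oracle by $o_{\mathbb P}(N^{-1/2})$ under both $P$ and $P_n$.*

## 4 Extreme levels

The gap between the two variances persists in the far tail. The following statement concerns the population quantities (2) and (3).

**Proposition 2** *Let $F$ have a finite second moment and belong to the maximum domain of attraction with extreme value index $\gamma<1/2$. As $\tau\to1$,*

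$$\Lambda(F)\to\frac{2\gamma^2\,\Gamma(1-2\gamma)\int_0^1w^{-\gamma}(1+w)^{2\gamma-1}dw}{2^{2\gamma-1}\Gamma(1-2\gamma)-(2^\gamma-\tfrac12)\,\Gamma(1-\gamma)^2}\ >\ 1 .$$

*For $\gamma=0$, the limit is read as $4\log2/(\pi^2/6+\log^22)$.*

The limit equals 2 at $\gamma=-1$, about 1.30 at $\gamma=0$ and about 1.15 at $\gamma=1/4$. It tends to 1 as $\gamma\uparrow1/2$. The correction is thus larger for the light tails just listed than for the heavy ones, and light tails are where [7] recommend local linear extremiles over quantiles.

## 5 Concluding remarks

The conditional and unconditional variances of extremile estimators differ by exactly the cost of estimating the ranks. This cost is always positive, and the bandwidths and kernels determine how much of it is paid. Including it requires only one pass through the ordered responses, so inference remains explicit.

Our limit theorem concerns fixed levels, interior points and deterministic bandwidths. We have not proved its counterpart for $\tau=\tau_n\to1$, although Proposition 2 suggests the form of the variance. Our results do not bear on the extrapolated estimators of [7], which do not use (1).

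# Supplementary Material

## A Proofs

**Proof of Theorem 1 and of (5).** Let $\varphi=J\,(q-\xi)$. This is a nonzero element of $L^2(0,1)$, with $\int\varphi=0$ and $\|\varphi\|^2=V$. The Hardy operator and its adjoint are

$$\mathcal H\varphi(u)=\frac1u\int_0^u\varphi(v)\,dv,\qquad\mathcal H^*\varphi(u)=\int_u^1\frac{\varphi(v)}v\,dv .$$

Hardy's inequality states that $\|\mathcal H\varphi\|<2\|\varphi\|$ for $\varphi\ne0$. Both $\mathcal H\mathcal H^*$ and $\mathcal H+\mathcal H^*$ have the kernel $1/(u\vee v)$, while $\mathcal H^*\mathcal H$ has the kernel $1/(u\vee v)-1$. Since $\int\varphi=0$, it follows that

$$\Delta:=\|\mathcal H\varphi\|^2=\|\mathcal H^*\varphi\|^2=2\langle\varphi,\mathcal H\varphi\rangle=2\langle\varphi,\mathcal H^*\varphi\rangle. \tag{A.1}$$

Also $\int\mathcal H^*\varphi=\int\varphi=0$.

The function $\chi=\varphi+(r-1)\mathcal H^*\varphi$ is therefore square integrable and centered. Because $uJ'(u)=(r-1)J(u)$, its Stieltjes differential is

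$$d\chi=J\,dq+J'(q-\xi)\,du-(r-1)\frac{\varphi}{u}\,du=J\,dq .$$

Hoeffding's covariance identity gives $\|\chi\|^2=\sigma^2$. Expanding with (A.1), we find

$$\sigma^2=V+r(r-1)\Delta=\|\varphi-r\mathcal H\varphi\|^2. \tag{A.2}$$

The definition of $\mu$ gives $r\mathcal H\varphi=J\,(\mu-\xi)$, so (A.2) is (4). As $\mathcal H$ is injective, $0<\Delta<4V$. Hence $1<\Lambda<1+4r(r-1)=m^2$.

We record two further formulas. The function $\mu$ is locally absolutely continuous, and Fubini's theorem shows that, almost everywhere,

$$\mu'(u)=\frac ru\{q(u)-\mu(u)\}=ru^{-r-1}\int_{(0,u)}v^r\,dq(v). \tag{A.3}$$

Writing $\xi-\mu(u)=\int_u^1\mu'$, we obtain

$$\sigma^2=\int_0^1u^{m+1}\mu'(u)^2du,\qquad\Delta=\frac1m\int_0^1\!\!\int_0^1(v\wedge w)^m\mu'(v)\mu'(w)\,dv\,dw. \tag{A.4}$$

Moreover, (A.2) reads

$$\frac1\Lambda=1-\frac{m^2-1}4\,\frac\Delta{\sigma^2}. \tag{A.5}$$

For $q=p_s$, (A.3) gives $\mu'(u)=ru^{s-1}/(r+s)$. Then (A.4) gives $\Delta/\sigma^2=2/\{m(m+s)\}$, and (5) follows from (A.5).

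Finally, consider the quantile functions $u\mapsto p_s(\varepsilon+(1-\varepsilon)u)$, for $0<\varepsilon<1$ and $s>-m/2$. They define distributions with densities and bounded supports, and they are bounded in absolute value by $|p_s|$. By (A.2), $\Lambda$ is a continuous function of $Jq\in L^2(0,1)$ on the admissible class. It is thus continuous on this connected family, and it tends to $\Lambda_s$ as $\varepsilon\to0$. Since $\Lambda_s$ runs through $(1,m^2)$, the family attains every value in that interval. ∎

**Proof of Theorem 2.** Quantities attached to $F_\star$ carry a star. Under either assumption, $q_\star$ is continuous and strictly increasing, so that $dq=\psi'(q_\star)\,dq_\star$. By (A.3),

$$\theta(u):=\frac{\mu'(u)}{\mu_\star'(u)}=\frac{\int_0^u\psi'(q_\star(v))\,v^r\,dq_\star(v)}{\int_0^uv^r\,dq_\star(v)}.$$

This is a running average of a nonnegative nondecreasing function. Hence $\theta$ is nonnegative and nondecreasing.

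Introduce the measure $\nu(dv)=v^{m+1}\mu_\star'(v)^2dv$ and the function

$$R(v)=\frac{\int_0^1(v\wedge w)^m\mu_\star'(w)\,dw}{m\,v^{m+1}\mu_\star'(v)}=\frac{\int_0^1w^{m-1}\{\mu_\star(1)-\mu_\star(vw)\}\,dw}{v\,\mu_\star'(v)}.$$

By (A.4),

$$\sigma_\star^2=\int d\nu,\qquad\Delta_\star=\int R\,d\nu,\qquad\sigma^2=\int\theta^2d\nu .$$

Applying $\theta(v)\theta(w)\le\{\theta(v)^2+\theta(w)^2\}/2$ in the formula for $\Delta$ gives

$$\Delta\le\int\theta^2R\,d\nu. \tag{A.6}$$

We claim that $R$ is nonincreasing. Suppose first that $F_\star$ is log-concave. Then $t\mapsto q_\star(e^t)$ is convex, and so is $t\mapsto\mu_\star(e^t)=\int_0^1J(w)q_\star(e^tw)\,dw$. The denominator $v\mu_\star'(v)$ is therefore positive and nondecreasing, while the numerator is positive and decreasing. If instead $q_\star=p_s$, then

$$R(v)=\int_0^1w^{m-1}\int_w^{1/v}t^{s-1}\,dt\,dw,$$

which is also decreasing. This proves the claim.

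Since $\theta^2$ and $R$ are monotone in opposite directions, Chebyshev's integral inequality yields

$$\int\theta^2R\,d\nu\,\int d\nu\le\int\theta^2d\nu\int R\,d\nu .$$

With (A.6), this gives $\Delta/\sigma^2\le\Delta_\star/\sigma_\star^2$. By (A.5), $\Lambda(F)\le\Lambda(F_\star)$.

Equality in (A.6) forces $\theta$ to be constant. By (A.3), $dq$ is then proportional to $dq_\star$. ∎

**Proof of Corollary 1.** In (i), $q$ is a convex function of $p_0$, and in (ii) it is a convex function of $p_1$. Theorem 2 and (5) give both statements.

If the density is log-concave, so are $F$ and $1-F$ (see [1]). The upper bound in (iii) follows from (i). Since $-\log(1-F)$ is convex, the exponential distribution is more right-skewed than $F$. Theorem 2, with $F$ in the role of $F_\star$, shows that $\Lambda(F)$ is at least the exponential value, and identifies the case of equality.

It remains to compute that value. For $q(u)=-\log(1-u)$, formula (3) gives

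$$\sigma^2=2r\int_0^1\frac{u^r-u^{2r}}{1-u}\,du=2r(H_{2r}-H_r).$$

The distribution function $(1-e^{-y})^a$ has mean $H_a$ and variance $H_a^{(2)}$. As $J(u)^2=(r^2/m)\,mu^{m-1}$, we get

$$V=\frac{r^2}m\{H_m^{(2)}+(H_m-H_r)^2\}.\qquad∎$$

To prove Theorem 3, we first isolate the effect of an arbitrary monotone pilot. Put $g(y)=y-\xi$ and $Z_i=(X_i-x)/h$, and let

$$G_n=\frac1{Nf_X(x)}\sum_{i=1}^n\Big\{L(Z_i)g(Y_i)J(F(Y_i))-\mathbb E\big[L(Z_i)g(Y_i)J(F(Y_i))\big]\Big\}.$$

Below, $C$ denotes a constant that may change between occurrences.

**Lemma A.1** *Assume (C1)–(C3), $h\to0$, $N\to\infty$ and $Nh^4=O(1)$. Let the pilot in (1) be any nondecreasing, $[0,1]$-valued, uniformly consistent estimator $\widetilde F$ of $F$. Then, for a constant $c_1$ that does not depend on the pilot,*

$$\check\xi-\xi=(1+o_{\mathbb P}(1))\Big\{G_n+\int g\,J(\widetilde F)\,dF\Big\}+c_1h^2+o_{\mathbb P}(N^{-1/2}).$$

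**Proof of Lemma A.1.** Let $\mathcal M$ be the class of nondecreasing functions from $\mathbb R$ to $[0,r]$. For $M\in\mathcal M$ and $j,k\in\{0,1\}$, define

$$T_{jk}(M)=\frac1{Nf_X(x)}\sum_{i=1}^nL(Z_i)\,Z_i^j\,g(Y_i)^k\,M(Y_i),$$

where $Z_i^0=1$ and $Z_i^1=Z_i$. Write $t_{jk}(M)=\mathbb E\,T_{jk}(M)$ for nonrandom $M$. We expand $f(x+hz,y)$ in $h$ and use the evenness of $L$ and the envelope in (C1). Uniformly over $\mathcal M$, this gives

$$t_{0k}(M)=\int g^kM\,dF+h^2\ell_{0k}(M)+o(h^2),\qquad t_{1k}(M)=h\,\ell_{1k}(M)+o(h), \tag{A.7}$$

where the $\ell_{jk}$ are linear maps, continuous for the supremum norm.

Next, $\sqrt N(T_{jk}-t_{jk})$ is, coordinatewise, the empirical process of the functions $h^{-d/2}L(Z)Z^jg(Y)^kM(Y)/f_X(x)$. The $L^2$ distance between two of these is at most $C\|M-M'\|_{L^2(Q)}$, where $Q(dy)=(1+y^2)\bar f(y)\,dy$ is a finite measure. The $\varepsilon$-bracketing entropy of $\mathcal M$ in $L^2(Q)$ is at most $C/\varepsilon$ [15, Theorem 2.7.5], so the same bound holds for these classes, uniformly in $n$. Their envelopes satisfy the Lindeberg condition, by (C1) and $N\to\infty$, and their covariance functions converge.

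These are the hypotheses of the bracketing central limit theorem for classes that change with $n$ [14, Theorem 19.28]. The process therefore converges to a tight Gaussian limit. In particular, it is uniformly bounded in probability and asymptotically equicontinuous in $L^2(Q)$.

Evaluate the $T_{jk}$ at $J(\widetilde F)$, which converges uniformly to $M_0=J(F)$ in probability. Since $h^2=O(N^{-1/2})$, equicontinuity and (A.7) give

$$T_{01}=G_n+\int gJ(\widetilde F)\,dF+h^2\ell_{01}(M_0)+o_{\mathbb P}(N^{-1/2}),$$

$$T_{00}=1+o_{\mathbb P}(1),\qquad T_{1k}=h\,\ell_{1k}(M_0)+o_{\mathbb P}(h)+O_{\mathbb P}(N^{-1/2}).$$

The matrix $S=\{Nf_X(x)\}^{-1}\sum_iL(Z_i)Z_iZ_i^TJ(\widetilde F(Y_i))$ converges in probability to the positive definite matrix $\int zz^TL(z)\,dz$. The normal equations of (1) yield

$$\check\xi-\xi=\frac{T_{01}-T_{10}^TS^{-1}T_{11}}{T_{00}-T_{10}^TS^{-1}T_{10}}.$$

The denominator tends to 1. The product in the numerator is a constant multiple of $h^2$, up to $o_{\mathbb P}(N^{-1/2})$. The lemma follows. ∎

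**Proof of Theorem 3.** *Step 1: accuracy of the pilot.* Put $K_i=K((X_i-x)/b)$. For both kinds of weights, $\sum_iW_i=1$, and the usual kernel moment calculations give

$$W_i=\frac{K_i}{nb^df_X(x)}(1+o_{\mathbb P}(1))\quad\text{uniformly in }i,$$

$$\sum_iW_i(X_i-x)=c\,b^2+o_{\mathbb P}\big(b^2+(nb^d)^{-1/2}\big),$$

$$\sum_iW_i(X_i-x)(X_i-x)^T=b^2\int zz^TK(z)\,dz+o_{\mathbb P}(b^2). \tag{A.8}$$

The constant vector $c$ is zero for local linear weights. We work on the event that all weights are nonnegative. It depends only on $\mathbf X=(X_1,\dots,X_n)$, and its probability tends to one.

Let $B(y)=(1+|y|)^{-2-\delta}$. By (C1) and (C2), the product $F(y|x')\{1-F(y|x')\}$ and the first two derivatives of $F(y|x')$ in $x'$ are bounded by $CB(y)$ near $x$. A bias-variance decomposition using (A.8) gives

$$\mathbb E\big[\{\widehat F(y)-F(y)\}^2\,\big|\,\mathbf X\big]\le\zeta_n^2B(y),\qquad\zeta_n=O_{\mathbb P}\big((nb^d)^{-1/2}+b^2\big), \tag{A.9}$$

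where $\zeta_n$ does not depend on $y$. By (C4), $\zeta_n=O_{\mathbb P}(N^{-1/2})$. As $\widehat F$ is monotone and $F$ is continuous, $\widehat F$ is uniformly consistent, and Lemma A.1 applies.

*Step 2: linearization.* For $0<u\le1$ and $0\le v\le1$,

$$|J(v)-J(u)-J'(u)(v-u)|\le(1+u^{r-2})\,|v-u|\,\epsilon(u,v),$$

where $\epsilon$ is bounded and tends to zero as $v\to u$. For $r\ge2$, this holds because $J$ is continuously differentiable on $[0,1]$. For $1<r<2$, it follows from $|v^{r-1}-u^{r-1}|\le u^{r-2}|v-u|$.

Take $u=F(y)$ and $v=\widehat F(y)$, and integrate against $|g|\,dF$. By the Cauchy–Schwarz inequality and (A.9), the conditional mean of the result is at most

$$\zeta_n\int(1+F^{r-2})\,|g|\sqrt B\ \big\{\mathbb E[\epsilon(F,\widehat F)^2\,|\,\mathbf X]\big\}^{1/2}dF .$$

The function $|g|\sqrt B$ is bounded, and $\int F^{r-2}dF<\infty$. By dominated convergence, the integral tends to zero in probability. Moreover,

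$$\int gJ(F)\,dF=0,\qquad\int gJ'(F)F\,dF=(r-1)\int gJ(F)\,dF=0 .$$

Consequently,

$$\int gJ(\widehat F)\,dF=\sum_iW_iA(Y_i)+o_{\mathbb P}(N^{-1/2}),\qquad A(y)=\int_y^\infty gJ'(F)\,dF. \tag{A.10}$$

Splitting the last integral at a median of $F$ shows that $|A(y)|\le C(1+|y|)$. In addition, $A\circ q=(r-1)\mathcal H^*\varphi$. By (A.1),

$$\int A\,dF=0,\qquad\int A\,gJ(F)\,dF=\frac{r-1}2\Delta,\qquad\int A^2dF=(r-1)^2\Delta. \tag{A.11}$$

*Step 3: the limit.* The function $a(x')=\mathbb E[A(Y)|X=x']$ is twice continuously differentiable near $x$, and $a(x)=0$. By (A.8), there is a constant $c_2$ with

$$\sum_iW_i\,a(X_i)=c_2b^2+o_{\mathbb P}(N^{-1/2}).$$

In the conditionally centered sum $\sum_iW_i\{A(Y_i)-a(X_i)\}$, we may replace $W_i$ by $K_i/\{nb^df_X(x)\}$, because the conditional variance of the difference is $o_{\mathbb P}(1/N)$. Note also that $K_i/(nb^d)=K_{h/b}(Z_i)/N$. Lemma A.1 and (A.10) now give

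$$\check\xi-\xi-c_1h^2-c_2b^2=G_n+\frac1{Nf_X(x)}\sum_{i=1}^nK_{h/b}(Z_i)\{A(Y_i)-a(X_i)\}+o_{\mathbb P}(N^{-1/2}).$$

The leading terms form a sum of independent centered variables. After multiplication by $\sqrt N$, the sum of their absolute moments of order $2+\delta$ is $O(N^{-\delta/2})$. Since $K_{h/b}\to K_\eta$ in $L^2$, (A.11) shows that the variance tends to

$$\frac1{f_X(x)}\Big\{\|L\|_2^2V+(r-1)\Delta\,\langle L,K_\eta\rangle+(r-1)^2\Delta\,\|K_\eta\|_2^2\Big\}.$$

By (A.2), $(r-1)\Delta=(\sigma^2-V)/r$, so this is the stated variance. Lyapunov's theorem completes the proof. ∎

The same proof covers $\tau<1/2$. Reflection turns $\widehat F$ into the left-continuous version of the pilot for $-Y$. Lemma A.1 allows this version, and the integral in (A.10) is unaffected.

**Proof of Corollary 2.** (i) The sequence $\sqrt N(c_1h^2+c_2b^2)$ is bounded, and it tends to zero if $Nb^4\to0$. Apply Theorem 3 along subsequences on which it converges. A normal distribution with given variance puts the most mass on a symmetric interval when it is centered, which proves the bound. If $\eta>0$, then $\omega>0$, and $\Lambda>1$ by Theorem 1.

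(ii) The pilot converges uniformly to $F$ in probability, and $\sum_iW_iY_i^2\to\int y^2dF$ in probability by (C1) and (A.8). Its quantile function therefore converges to $q$ in $L^2(0,1)$, in probability. Both $V$ and $\sigma^2$ are continuous for this convergence, by (A.2). Their values at $\widehat F$ are $\widehat V$ and $\widehat\sigma^2$, by (2), (A.3) and (A.4). The claim follows from Theorem 3.

(iii) We have $|\widehat\xi-\xi|\le r\int|\widehat F-F|\,dy$. Since $\sqrt B$ is integrable, (A.9) shows that this is $O_{\mathbb P}(\zeta_n)$. Under the stated conditions, $\zeta_n=o_{\mathbb P}(N^{-1/2})$. ∎

**Proof of Proposition 1.** Let $s=\operatorname{sign}A$ and $\bar s(x')=\mathbb E[s(Y)|X=x']$. Take a smooth, compactly supported function $\kappa$ on $\mathbb R^d$ with $\kappa(0)=1$. For large $n$, let $P_n$ have the density

$$f(x',y)\Big[1+h^2\,\kappa\Big(\frac{x'-x}h\Big)\{s(y)-\bar s(x')\}\Big].$$

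The density of $X$ is unchanged, and (C1) holds with the envelope $C\bar f$. The chi-square divergence of $P_n$ from $P$ is $O(h^{d+4})=O(1/n)$. The likelihood ratio of the samples thus has a bounded second moment, so $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$.

Let $F_n$ be the conditional distribution function at $x$ under $P_n$. Then $|F_n-F|\le2h^2F$, and a Taylor expansion gives

$$\int gJ(F_n)\,dF=\int A\,dF_n+O(h^4)=h^2\int|A|\,dF+O(h^4).$$

The last integral is positive, by (A.11).

Apply Lemma A.1 under $P$, with the pilots $F_n$ and $F$ in turn. Since $\sqrt N\,h^2\to\sqrt c$, the difference between the two oracles, multiplied by $\sqrt N$, converges in probability to $\sqrt c\int|A|\,dF>0$. By contiguity, this also holds under $P_n$.

An estimator that is within $o_{\mathbb P}(N^{-1/2})$ of the oracle for $P$ under $P$ remains so under $P_n$, again by contiguity. It cannot then be that close to the oracle for $P_n$. ∎

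**Proof of Proposition 2.** The domain of attraction condition provides a function $a(r)>0$ such that, for all $t>0$,

$$g_r(t):=\frac{q(e^{-t/r})-q(e^{-1/r})}{a(r)}\ \longrightarrow\ g_\infty(t):=\frac{t^{-\gamma}-1}\gamma\qquad(r\to\infty),$$

with the limit read as $-\log t$ when $\gamma=0$.

For integer $r$ and a standard exponential variable $E$, the variable $g_r(E)$ is distributed as a normalized sample maximum. Its second moment converges to that of $g_\infty(E)$, because $\gamma<1/2$ and $F$ has a finite second moment [8, Theorem 5.3.1]. Hence $g_r\to g_\infty$ in $L^2(e^{-t}dt)$ along the integers. This extends to real $r$, since $q(e^{-t/r})$ lies between its values at $\lfloor r\rfloor$ and $\lfloor r\rfloor+1$, and the normalizations at these three arguments are asymptotically equivalent.

Put $\bar g_r(t)=\int_0^\infty g_r(t+s)e^{-s}ds$. The Cauchy–Schwarz inequality gives

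$$|\bar g_r(t)-\bar g_\infty(t)|\le e^{t/2}\,\|g_r-g_\infty\|_{L^2(e^{-t}dt)} .$$

Under the substitution $u=e^{-t/r}$, the measure $J(u)^2du$ becomes $re^{-(2-1/r)t}dt$, and the normalized running extremile becomes $\bar g_r(t)$. We may therefore pass to the limit in (2) and in both expressions in (4):

$$\frac V{ra(r)^2}\to\int_0^\infty e^{-2t}\{g_\infty(t)-\bar g_\infty(0)\}^2dt,$$

$$\frac{\sigma^2}{ra(r)^2}\to\int_0^\infty e^{-2t}\{g_\infty(t)-\bar g_\infty(t)\}^2dt,$$

$$\frac{\sigma^2-V}{ra(r)^2}\to\int_0^\infty e^{-2t}\{\bar g_\infty(0)-\bar g_\infty(t)\}^2dt>0 .$$

For $\gamma\ne0$, the first limit equals

$$\gamma^{-2}\big\{2^{2\gamma-1}\Gamma(1-2\gamma)-(2^\gamma-\tfrac12)\Gamma(1-\gamma)^2\big\},$$

and for $\gamma=0$ it equals $(\pi^2/6+\log^22)/2$.

For the second limit, note that $g_\infty(t)-\bar g_\infty(t)=e^t\int_t^\infty e^{-s}s^{-\gamma-1}ds$. That limit therefore equals

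$$2\iint_{0<s<t}e^{-s-t}s^{-\gamma}t^{-\gamma-1}\,ds\,dt=2\,\Gamma(1-2\gamma)\int_0^1w^{-\gamma}(1+w)^{2\gamma-1}dw,$$

which is $2\log2$ for $\gamma=0$. Taking the ratio gives the stated formula, and the third limit shows that it exceeds 1. ∎
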